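# The Price of Causality: Tight Arithmetic Bounds for Lower Triangular Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal linear attention reduces to computing $\mathrm{lt}(QK^\top)V$, where $Q,K\in\mathbb R^{n\times r}$, $V\in\mathbb R^{n\times d}$, and $\mathrm{lt}$ keeps the lower triangle. The cumulative sum algorithm and the block algorithm of PolySketchFormer both spend about $4rd$ operations per token. We determine how far this can be reduced by arithmetic circuits over the reals. Call a circuit *leak-free* if no path leads from a token to an earlier output. We prove unconditionally that, as $n,r,d\to\infty$, the optimal leak-free circuit has
$$(2+o(1))\sum_{t\le n}\rho_t(r+d-\rho_t)\ \text{ gates},\qquad \rho_t=\min(t,r,d).$$
At long contexts this is $2rd$ per token.

Next, let each output be wired to as many as $\ell-1$ later tokens. For $n\ge2\min(r,d)$, we show that the block algorithm, with block size $\min(\ell,r,d)$ and optimal batched matrix products, minimizes nonscalar multiplications up to an absolute constant. For unrestricted circuits and $r=d$, the cost is $nr^{\omega-1+o(1)}$.

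Finally, we study leak-free circuits for polynomial attention of fixed even degree, with head size $h$ and $m$ monomial features. These features are strictly cheaper than unstructured ones. When $h,d,n/m\to\infty$, the optimal cost is $(3/2+o(1))md$ per token for circuits whose outputs converge as a parameter tends to zero. For exact circuits the constant lies between $3/2$ and $7/4$.

## 1 Introduction

Kernel-based transformers avoid the quadratic cost of attention by writing each weight as an inner product of $r$-dimensional features (Katharopoulos et al., 2020; Choromanski et al., 2021). Let $q_t,k_t,v_t$ be the rows of $Q,K,V$. In a decoder, the unnormalized output at position $t$ is
$$o_t=S_t^\top q_t,\qquad S_t=\sum_{j\le t}k_jv_j^\top. \tag{1}$$
These vectors are the rows of $\mathrm{lt}(QK^\top)V$. A cumulative sum spends about $2rd$ operations per token to update $S_t$ and another $2rd$ to apply it.

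PolySketchFormer (Kacham et al., 2023) replaces the cumulative sum with a block algorithm. For block size $b$ and $d\le r$, its Theorem 3.1 gives $O(nr(b+d))$ operations. Related schemes appear in Hua et al. (2022) and Dao & Gu (2024). Blocking reduces memory traffic, but with classical matrix products the term $4nrd$ remains. The term is large in PolySketchFormer, which tensors each sketch with itself to make the weights nonnegative and so squares the number of features. We ask how much of this arithmetic is necessary.

The answer depends on what causality means. Applying Strassen's algorithm to a block of queries mixes later tokens into earlier outputs and relies on their cancelling. After rounding, they need not cancel. Information flow from the future is a practical concern: Kacham et al. report it in an implementation of Performer, and Patel et al. (2026) study it in low-precision attention. Leak-free circuits exclude it however their gates are rounded. Any circuit for token-by-token generation must also be leak-free. We treat leak-free circuits, unrestricted circuits, and every horizon in between.

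Many lower bounds for attention are conditional (Alman & Song, 2023) or concern memory (Chen et al., 2026). Saha et al. (2026) prove circuit lower bounds for softmax transformers using direct sums of matrix products. We use direct sums too, but in our setting the mask creates them inside a single linear head. Rybin et al. (2025) save a constant fraction of the operations in quadratic causal attention. Unconditional bounds for dynamic matrix problems appear in Frandsen et al. (2001) and Clifford et al. (2015).

Our starting point is the classical theory of evaluation with preprocessed coefficients (Motzkin, 1955; Belaga, 1958; Winograd, 1970; Bürgisser et al., 1997, Chapter 5). It shows that each free parameter costs half a multiplication and one addition, or $3/2$ operations in total. We add a further count, which shows that a *linear* map costs two operations per parameter even when the circuit is nonlinear. We have not found this count in the literature. It matches an algorithm that makes the state updates negligible. The count is much weaker for forms of degree at least two, and for those we give evaluation schemes that beat two operations per parameter.

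## 2 Lower Bounds for Leak-Free Circuits

We first fix the model. Token $t$ consists of the entries of $q_t,k_t,v_t$.

**Definition 2.1** (Circuits and horizon). A *circuit* applies binary gates $+,-,\times,\div$ to inputs and real constants, and computes rational functions. The *time* of a node is the largest index of a token with a directed path to it, or $0$ if there is none. The circuit has *horizon* $\ell$ if, for every $t$, the entries of output $t$ have time less than $t+\ell$. It is *leak-free* if it has horizon $1$.

Horizon $n$ is no restriction. The cumulative sum is leak-free. So is the block algorithm with classical products, when masked entries are skipped. We write $M$ for the number of gates $\times,\div$ and $A$ for the number of gates $+,-$.

**Definition 2.2** (Approximating circuits; Bini et al., 1979). A circuit with constants in $\mathbb R(\delta)$ *approximates* $f$ if its outputs are regular at $\delta=0$ and equal $f$ there.

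Exact circuits are a special case. In a leak-free circuit, a gate on a path from $q_t$ to $o_t$ has time exactly $t$. Different queries therefore use disjoint sets of such gates, and we can bound each query separately.

Consider a circuit over a field $\mathbb K\supseteq\mathbb R$ that computes $f=(f_1,\dots,f_d)$ from a query $x$ and other inputs $z$. Discard the nodes with no path to $f$. Call a node *active* if it is reachable from $x$, and *passive* otherwise. An active gate is *mixed* if it has one active operand, and *pure* if it has two. Write $\nabla$ for the gradient in $x$, and define:

- $D(f)$, the dimension over $\mathbb K(z)$ of the span of the vectors $\partial f/\partial z_i$;
- $D'(f)$, the dimension over $\mathbb K(x,z)$ of the span of the matrices $\partial(\nabla f)/\partial z_i$.

**Lemma 2.3.** *Such a circuit has at least*

1. *$D-d$ mixed gates,*
2. *$(D-d)/2$ active gates of type $\times,\div$,*
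3. *$D-d$ active gates of type $+,-$,*
4. *$D'-d$ pure gates.*

Parts 1–3 are the classical counts. Parts 1 and 4 concern disjoint sets of gates, so they add. For (1), both $D$ and $D'$ equal the dimension of the set of possible states $S_t$. Put
$$\rho_t=\min(t,r,d),\qquad T=\sum_{t=1}^n\rho_t(r+d-\rho_t),\qquad \mu=\min(n,r,d).$$
Since $\rho_t\ge t\mu/n$ and $\rho_t\le(r+d)/2$, we have
$$T\ge n\mu(r+d)/4. \tag{2}$$

**Theorem 2.4.** *Every leak-free circuit that computes or approximates $\mathrm{lt}(QK^\top)V$ satisfies*
$$M\ge\tfrac12(T-nd),\qquad A\ge T-nd,\qquad M+A\ge2(T-nd).$$

By (2), $nd=O(T/\mu)$. Both statements are proved in Appendix A.

The theorem also applies to exact online algorithms that branch on comparisons and take a bounded number of steps. Such an algorithm follows a single path on some open set of inputs, and that path is a leak-free circuit for the same rational functions.

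### 2.1 Coarse Approximations

The order $nrd$ survives even a very weak worst-case guarantee, provided the gates are continuous. Appendix A proves this by the antipodal argument of DeVore et al. (1989).

**Proposition 2.5.** *Let a leak-free circuit use arbitrary continuous gates $\mathbb R^2\to\mathbb R$. Suppose its outputs satisfy $\|\hat o_t-o_t\|_2<\|q_t\|_2\|S_t\|_{\rm op}$ whenever the right side is nonzero. Then it has at least $(n-\min(r,d))(r-1)d$ gates.*

## 3 An Optimal Algorithm for Lower Triangular (LT) Multiplication

Split the tokens into blocks of size $b=\lceil\mu^{0.9}\rceil$. If $t_0<t$ is the last block boundary before $t$, then
$$o_t=S_{t_0}^\top q_t+\sum_{t_0<j\le t}\langle q_t,k_j\rangle v_j. \tag{3}$$
We compute the second term directly. The matrix $S_{t_0}$ involves only completed blocks, so fast matrix multiplication can build it without a leak. Delayed updates of this kind are familiar from dynamic algorithms (Sankowski, 2004).

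Early in the context $S_{t_0}$ has low rank, and we store it as a product of two trapezoidal factors. These have one nontrivial entry per degree of freedom. Finally, the inner product identity of Winograd (1968) exchanges multiplications for additions.

**Theorem 3.1.** *For every $\lambda\in[0,1]$, some leak-free circuit computes $\mathrm{lt}(QK^\top)V$ exactly with*
$$M\le\big(1-\tfrac\lambda2+O(\mu^{-0.09})\big)T,\qquad A\le\big(1+\tfrac\lambda2+O(\mu^{-0.09})\big)T.$$

The proof is in Appendix B. As $\mu\to\infty$, the three inequalities of Theorem 2.4 therefore describe the entire trade-off between $M$ and $A$.

### 3.1 Circuits That See the Future

Write $\langle b,r,d\rangle$ for the tensor of a $b\times r$ by $r\times d$ matrix product. Write $k\odot\mathcal T$ for the direct sum of $k$ copies of $\mathcal T$, and $R$ for real tensor rank. A gate is *nonscalar* if it multiplies two nonconstant operands or divides by a nonconstant operand.

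**Theorem 3.2.** *Let $n\ge2\min(r,d)$ and $1\le\ell\le n$. Put $b=\min(\ell,r,d)$, $k=\lfloor\ell/b\rfloor$ and*
$$\Phi=\frac n\ell\,R\big(k\odot\langle b,r,d\rangle\big).$$
*Every circuit of horizon $\ell$ that computes $\mathrm{lt}(QK^\top)V$ exactly has at least $\Phi/72$ nonscalar gates. The block algorithm with block size $b$ can be implemented with horizon $\ell$ and at most $12\Phi$ nonscalar gates.*

Let $\omega(\gamma,\alpha,\beta)$ be the exponent of $R(\langle N^\gamma,N^\alpha,N^\beta\rangle)$, and let $\omega=\omega(1,1,1)$. We use two standard facts: this function is continuous, and the product can be computed with $N^{\omega(\gamma,\alpha,\beta)+o(1)}$ gates in total (Lotti & Romani, 1983).

**Corollary 3.3.** *In the setting of Theorem 3.2, let $r=N^{\alpha+o(1)}$, $d=N^{\beta+o(1)}$ and $b=N^{\gamma+o(1)}$, with $\alpha,\beta>0$ and $\gamma\ge0$ fixed. The smallest exact circuit of horizon $\ell$ has $nN^{\omega(\gamma,\alpha,\beta)-\gamma+o(1)}$ gates.*

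Appendix C proves both statements. For $r=d$ there are three consequences.

**Short horizons.** Since $\omega(0.32,1,1)=2$ (Vassilevska Williams et al., 2024), the cost is $nr^{2+o(1)}/\ell$ for $\ell\le r^{0.32}$.

**Long horizons.** For every $\ell\ge r$ the cost is $nr^{\omega-1+o(1)}$. Forbidding leaks thus costs a factor $r^{3-\omega+o(1)}$, an unconditional polynomial separation.

**Removing the mask.** For $n=r^\kappa$, computing $Q(K^\top V)$ takes $r^{\omega(\kappa,1,1)+o(1)}$ gates, and $\omega(\kappa,1,1)-\kappa\to1$ as $\kappa\to\infty$ (Lotti & Romani, 1983). So the mask leaves the exponent unchanged for all $\kappa>1$ if and only if $\omega=2$.

## 4 Polynomial Attention

For $q_t,k_t\in\mathbb R^h$ and an even degree $p\ge2$, causal polynomial attention outputs
$$o_t=\frac{\sum_{j\le t}\langle q_t,k_j\rangle^pv_j}{\sum_{j\le t}\langle q_t,k_j\rangle^p}. \tag{4}$$
Its state consists of $d+1$ forms of degree $p$, each with $m=\binom{h+p-1}{p}$ coefficients. Treating the monomials as $m$ unrelated features costs $2md$ operations per token at long contexts. The algebraic relations among the monomials allow a smaller count.

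**Theorem 4.1.** *Fix an even $p\ge2$, and consider leak-free circuits for (4).*

1. *For $n,h\ge2$, the optimal size is $\Theta_p\big(n\min\{n(h+d),\,md\}\big)$, for both exact and approximating circuits.*

*Suppose further that $h,d,n/m\to\infty$.*

2. *Every exact or approximating circuit has $M\ge(\frac12-o(1))nmd$ and $A\ge(1-o(1))nmd$. A single approximating circuit attains both bounds.*
3. *Some exact circuit has at most $(\frac74+o(1))nmd$ gates.*

The proof is in Appendix D. Its two evaluation schemes are in the spirit of preprocessed univariate evaluation (Rabin & Winograd, 1972), where the savings come from high degree. Here the degree can be as low as two.

**Two coefficients in three operations.** A step $w\leftarrow(w+a)(y+e)$ with $e$ very large changes $w$ only slightly, apart from a known shift and scale. These small changes accumulate along a chain of steps, so the running sum needs no additions of its own.

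**Four coefficients in seven operations.** With $y_i=x_i/x_0$, we have the exact identity
$$
\begin{aligned}
&x_0^2\big((y_1+a)(y_2+b)+(c-ab)\big)(y_3+e)\\
&\quad=\underbrace{a\,x_2x_3+b\,x_1x_3+c\,x_0x_3+e\,x_1x_2}_{\text{main terms}}
+\underbrace{e\,(b\,x_0x_1+a\,x_0x_2+c\,x_0^2)}_{\text{side terms}}+\frac{x_1x_2x_3}{x_0}.
\end{aligned}\tag{5}
$$
The last term does not depend on the coefficients, so all $d+1$ forms share it. The side terms can be absorbed during preprocessing.

## 5 Operation Counts

Equation (2) of Kacham et al. is (4) with $p=2$, applied to sketches of size $h=r$. We regard these sketches as arbitrary inputs. Table 1 summarizes the results.

| Problem and model | Block algorithm | Lower bound | Upper bound |
|---|---|---|---|
| LT, leak-free | $4rd$ | $2rd$ | $2rd$ |
| LT with $r=d$, unrestricted | $4r^2$ | $r^{\omega-1-o(1)}$ | $r^{\omega-1+o(1)}$ |
| Self-tensored, leak-free, approximating | $4r^2d$ | $\frac34r^2d$ | $\frac34r^2d$ |
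| Self-tensored, leak-free, exact | $4r^2d$ | $\frac34r^2d$ | $\frac78r^2d$ |

Table 1: Leading cost per token for large $r,d$ and long contexts. The block algorithm uses classical products, and its within-block work is omitted.

**Where the savings come from.** In the third row the improvement is a factor $16/3$, and no larger factor is possible. A factor $2$ comes from dropping duplicate monomials, which is known (Gelada et al., 2025). Another factor $2$ comes from delayed updates, and the remaining $4/3$ from the evaluation scheme.

**Fused multiply-adds.** A fused instruction contains one addition, so our bounds on $A$ apply to it. Theorem 3.1 with $\lambda=0$ matches them. In the asymptotic regimes above, the optimal exact leak-free instruction counts are therefore $(1+o(1))T$ for (1) and $(1+o(1))nmd$ for (4).

## 6 Conclusions and Directions for Future Work

At long contexts, the arithmetic of leak-free LT multiplication can be halved and no more. Further savings require wiring future tokens into earlier outputs, and blocking obtains the optimal exponent at every horizon.

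These are asymptotic operation counts, and we make no claim about running times or numerical stability. The approximating scheme in particular needs high precision. Circuits with divisions are undefined on a set of inputs of measure zero. The main question left open is the constant for exact polynomial attention, which lies in $[3/2,7/4]$.

## A Proofs for Section 2

*Proof of Lemma 2.3.* Write $\partial_\xi=\sum_i\xi_i\,\partial/\partial z_i$. Take the $\xi_i$ in $\mathbb E=\mathbb K(z)$ for parts 1–3, and in $\mathbb E=\mathbb K(x,z)$ for part 4. Then $D$ and $D'$ are the ranks of the $\mathbb E$-linear maps $\xi\mapsto\partial_\xi f$ and $\xi\mapsto\partial_\xi(\nabla f)$.

In each part we visit the gates in order and impose linear conditions on $\xi$ that force the relevant map to vanish. Its rank is at most the number of conditions. Below, $g_1,g_2$ are the operands of $g$, and $\lambda_g$ is an $\mathbb E$-valued linear functional of $\xi$. Each invariant is asserted for those $\xi$ that satisfy the conditions imposed so far. We interpret $\partial_\xi a/a$ as $0$ when $a=0$.

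*Part 1.* Impose $\partial_\xi c=0$ for the passive operand $c$ of each mixed gate, and for each passive output $c$. By induction, $\partial_\xi$ annihilates every active node. Hence $\partial_\xi f=0$.

*Part 2.* Maintain $\partial_\xi g=\lambda_g(\xi)$. This holds for passive nodes, which lie in $\mathbb E$, and for the inputs $x$ with $\lambda_g=0$. Additive gates preserve it. At an active multiplicative gate, impose $\lambda_{g_1}=\lambda_{g_2}=0$ and put $\lambda_g=0$. Finish with the $d$ conditions $\lambda_{f_l}=0$.

*Part 3.* Maintain $\partial_\xi g=\lambda_g(\xi)g$. For passive nodes put $\lambda_g=\partial_\xi g/g$, and for the inputs $x$ put $\lambda_g=0$. Products and quotients preserve the invariant with $\lambda_g=\lambda_{g_1}\pm\lambda_{g_2}$. At an active additive gate, impose $\lambda_{g_1}=\lambda_{g_2}$ and put $\lambda_g=\lambda_{g_1}$. Finish with the $d$ conditions $\lambda_{f_l}=0$.

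*Part 4.* Maintain $\partial_\xi(\nabla g)=\lambda_g(\xi)\nabla g$. Inputs and passive nodes have constant gradients, so for them $\lambda_g=0$ works. At any gate, $\nabla g=a_1\nabla g_1+a_2\nabla g_2$ with $a_1,a_2\in\mathbb E$, and
$$\partial_\xi(a_i\nabla g_i)=\Big(\frac{\partial_\xi a_i}{a_i}+\lambda_{g_i}(\xi)\Big)a_i\nabla g_i .$$
At a mixed gate one summand is zero, so the invariant continues with no condition. At a pure gate, impose the single condition that the two bracketed functionals agree. Finish with the $d$ conditions $\lambda_{f_l}=0$. ∎

**Approximation does not lower $D$ or $D'$.** Let $f^\delta$ approximate $f$, and take $\mathbb K=\mathbb R(\delta)$. Derivatives in $x$ and $z$ preserve regularity at $\delta=0$ and commute with setting $\delta=0$. Consider a nontrivial linear relation among some of the $\partial f^\delta/\partial z_i$. After multiplication by a power of $\delta$, its coefficients are regular at $0$ and do not all vanish there. It then specializes to a nontrivial relation for $f$. Thus $D(f^\delta)\ge D(f)$. The same argument gives $D'(f^\delta)\ge D'(f)$.

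*Proof of Theorem 2.4.* Take $x=q_t$ and $f=S_t^\top x$. Both $D(f)$ and $D'(f)$ equal the generic rank of the Jacobian of $z\mapsto S_t$. This rank is the dimension of the image. The image is the set of $r\times d$ matrices of rank at most $\rho_t$, which has dimension $\rho_t(r+d-\rho_t)$.

Apply Lemma 2.3. The active gates for different $t$ are disjoint, so we may sum over $t$. Parts 2 and 3 give the bounds on $M$ and $A$. Parts 1 and 4 together give the bound on $M+A$. ∎

*Proof of Proposition 2.5.* Fix $t\ge\min(r,d)$ and a matrix $S$. If $r\le d$, let $k_j=e_j$ and let $v_j$ be row $j$ of $S$, for $j\le r$. Otherwise let $v_j=e_j$ and let $k_j$ be column $j$ of $S$, for $j\le d$. Set all other inputs except $q_t$ to zero, so that $S_t=S$.

If $G$ gates are active for $q_t$, then $\hat o_t$ depends on $S$ only through at most $G+d$ passive values. These are continuous functions of $S$. Suppose $G+d<rd$. By the Borsuk–Ulam theorem, they agree at some pair $S,-S$ with $\|S\|_{\rm op}=1$. Choose a unit vector $q_t$ with $\|S^\top q_t\|_2=1$. The same output is then at distance less than $1$ from two vectors at distance $2$, which is impossible. So $G\ge(r-1)d$, and we sum over $t$. ∎

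## B Proof of Theorem 3.1

Let $\theta=\log_27<2.81$ and $s=\min(r,d)$. For $\rho\times\rho$ matrices, multiplication, triangular inversion, and LU factorization with nonzero leading minors each take $O(\rho^\theta)$ gates (Strassen, 1969; Bunch & Hopcroft, 1974).

Call a cost *negligible* if it is $O((r+d)\mu^{0.91})$ per token. By (2), such costs total $O(T\mu^{-0.09})$. The second term of (3) costs $O(b(r+d))$ per token and is negligible. For $t_0=0$ there is nothing else to compute.

*States with $t_0\ge s$.* These occur only if $\mu=s$. We store $S_{t_0}$ explicitly. Each block adds an $r\times b$ by $b\times d$ product. Cutting it into square products costs $O(rdb^{\theta-2})$ per block. Since $rd\le\mu(r+d)$ and $b^{\theta-3}\le\mu^{-0.17}$, this is negligible.

*States with $0<t_0<s$.* Put $\rho=t_0\le\mu$. From the keys and values, compute the first $\rho$ columns $X$ and the first $\rho$ rows $Y$ of $S_{t_0}$. The leading minors of their common $\rho\times\rho$ block are nonzero polynomials. Factor that block as $L_1U_1$, with $L_1$ unit lower triangular. Since $S_{t_0}$ has rank $\rho$,
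$$S_{t_0}=X(L_1U_1)^{-1}Y=LU,\qquad L=XU_1^{-1},\quad U=L_1^{-1}Y.$$
The top block of $L$ is $L_1$, and the left block of $U$ is $U_1$. Apart from prescribed zeros and ones, the factors therefore have
$$r\rho-\tfrac12\rho(\rho+1)+\rho d-\tfrac12\rho(\rho-1)=\rho(r+d-\rho)$$
entries. Computing them costs $O((r+d)\mu^{\theta-1})$ per block, which is negligible because $\theta-1-0.9<0.91$.

*Queries.* In both cases, $S_{t_0}^\top q_t$ is obtained from $O(r+d)$ inner products and $O(r+d)$ further additions. Each inner product pairs a stored vector $c$ with a contiguous piece of $x=q_t$ or $x=L^\top q_t$. Their total length is at most $\rho_t(r+d-\rho_t)$, since $\rho(r+d-\rho)$ increases for $\rho\le s$.

On a contiguous $\lambda$ fraction of each inner product, rounded to aligned pairs, use
$$x_{2i-1}c_{2i-1}+x_{2i}c_{2i}=(x_{2i-1}+c_{2i})(x_{2i}+c_{2i-1})-x_{2i-1}x_{2i}-c_{2i-1}c_{2i}.$$
The sums of the $x_{2i-1}x_{2i}$ come from prefix sums, at cost $O(r+d)$ per token. The sums of the $c_{2i-1}c_{2i}$ are computed once per block, at cost $O(\mu(r+d))$. Both are negligible.

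A pair treated this way costs one multiplication and three additions. Any other pair costs two of each. This gives the stated counts, and every gate used for $o_t$ involves only tokens $1,\dots,t$. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

We use a local form of Strassen's (1973) comparison between circuits and tensor rank.

**Lemma C.1.** *Suppose a circuit computes $f(x,z)$, and $G$ nonscalar gates lie on paths from $x$ to $f$. At any real point where no divisor vanishes, the tensor $(\partial^2f_l/\partial x_a\partial z_i)$ has rank at most $2G$.*

*Proof.* Let $H_g=(\partial^2g/\partial x_a\partial z_i)$ at this point. It is zero for inputs and for nodes not reachable from $x$. Gates other than nonscalar ones combine these matrices linearly. For $g=g_1g_2$,
$$H_g=g_2H_{g_1}+g_1H_{g_2}+\nabla_xg_1(\nabla_zg_2)^\top+\nabla_xg_2(\nabla_zg_1)^\top.$$
For $g=g_1/g_2$, apply this formula to $g_1=gg_2$ and solve for $H_g$. Each of the $G$ gates thus introduces at most two rank-one matrices, and every $H_{f_l}$ lies in their span. ∎

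*Proof of Theorem 3.2.* Put $s=\min(r,d)$ and $\mathcal T=\langle b,r,d\rangle$.

*Lower bound.* Choose a real input at which no divisor vanishes and any $s$ consecutive rows of $K$ are independent, and likewise for $V$. Dots denote perturbations of this input.

On a block $J$ of $s$ consecutive tokens, the perturbation $\dot K_J^\top V_J+K_J^\top\dot V_J$ can be made any $r\times d$ matrix. To do so, perturb the values if $s=r$, and the keys otherwise. Call such a $J$ a *write block*.

A *read block* consists of $b$ consecutive tokens whose keys and values are not perturbed. On it $\dot S_t$ is a constant matrix $Y$. The mixed second derivative of its outputs, taken in its queries and in the keys and values, is $(\dot Q,Y)\mapsto\dot QY$. This is $\mathcal T$.

We now form consecutive disjoint windows of equal length.

- If $\ell\le s$, then $b=\ell$ and $k=1$. Use the first $s$ tokens as a write block. Cut the rest into $\lfloor(n-s)/\ell\rfloor\ge n/(4\ell)$ windows, each of which is one read block.
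- If $\ell>s$, then $b=s$. Put $k'=\max(1,\lfloor k/2\rfloor)\ge k/3$ and $w=2k's$. We have $\ell/2\le w\le\min(n,2\ell)$, so there are at least $n/(4\ell)$ windows of length $w$. In each window, alternate $k'$ write blocks with $k'$ read blocks. The read blocks see the partial sums of $k'$ arbitrary matrices, and these sums are again arbitrary. The window's tensor therefore restricts to $k'\odot\mathcal T$.

In both cases, subadditivity shows that each window's tensor has rank at least $R(k\odot\mathcal T)/3$. By Lemma C.1, at least $R(k\odot\mathcal T)/6$ nonscalar gates lie on paths from the window's queries to its outputs.

The time of such a gate lies in the window or within $\ell-1$ positions after it. Windows have length at least $\ell/2$, so each gate is counted at most three times. The total is at least
$$\frac13\cdot\frac n{4\ell}\cdot\frac{R(k\odot\mathcal T)}6=\frac\Phi{72}.$$

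*Upper bound.* Cut the tokens into windows of $k$ blocks of size $b$, padding the last with zeros. Since $\ell/2\le kb\le\ell$, there are at most $3n/\ell$ windows. Block $i$ needs the four products
$$Q_iK_i^\top,\qquad \mathrm{lt}(Q_iK_i^\top)V_i,\qquad K_i^\top V_i,\qquad Q_i\sum_{j<i}K_j^\top V_j.$$
As $b\le r,d$, each is a restriction or a permutation of $\mathcal T$. Within a window, compute the $k$ products of each kind as one batch, using at most $R(k\odot\mathcal T)$ nonscalar gates. No output depends on a later window, so the horizon is $\ell$. The total is at most $12\Phi$. ∎

*Proof of Corollary 3.3.* For the upper bound, perform the same four products one block at a time, using fast rectangular multiplication.

For the lower bound we follow Schönhage (1981). Let $g=R(k\odot\mathcal T)\ge k$. The tensor $k\odot\mathcal T^{\otimes(j+1)}$ is a restriction of $g\odot\mathcal T^{\otimes j}$, so
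$$R(k\odot\mathcal T^{\otimes(j+1)})\le\lceil g/k\rceil\,R(k\odot\mathcal T^{\otimes j}).$$
Hence $R(\langle b^j,r^j,d^j\rangle)\le k(2g/k)^j$ for all $j$. Taking $j$-th roots and letting $j\to\infty$ gives $2g/k\ge N^{\omega(\gamma,\alpha,\beta)-o(1)}$. Since $k\ge\ell/(2b)$, we obtain
$$\Phi\ge\frac n{4b}\,N^{\omega(\gamma,\alpha,\beta)-o(1)}.\qquad∎$$

## D Proof of Theorem 4.1

Constants in this appendix may depend on $p$. Note that $m=\Theta(h^p)$.

### D.1 Lower Bounds and Part 1

Let $f$ be the function (4) with $x=q_t$, and let $Z$ be its denominator. The vectors $Z^2\,\partial f/\partial z_i$ are polynomial in $x$ and $z$. So $D(f)$ is the generic rank of their matrix of coefficients in $x$, and is at least its rank at any real $z$.

Powers of linear forms span the space of forms of each degree. Choose $\min(t,m)$ keys with independent $p$-th powers and perturb their values. This gives
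$$D(f)\ge d\min(t,m). \tag{6}$$

For a second bound, put $m'=\binom{\lceil h/2\rceil+p-2}{p-1}$. Choose $\kappa_1,\dots,\kappa_{m'}$, supported on the first $\lceil h/2\rceil$ coordinates, so that the forms $\langle x,\kappa_i\rangle^{p-1}$ are independent. For each of $\min(\lfloor t/2\rfloor,m'd)$ distinct pairs $(i,l)$, use two tokens with key $\kappa_i$ and values $e_l$ and $-e_l$. Set the other keys and values to zero.

Perturb the two keys of one pair by $e_a$ and $-e_a$ respectively, where $a>\lceil h/2\rceil$. To first order, $Z$ is unchanged and the numerator changes by $2p\langle x,\kappa_i\rangle^{p-1}x_ae_l$. These changes are linearly independent over all $(i,l,a)$, so
$$D(f)\ge\lfloor h/2\rfloor\min(\lfloor t/2\rfloor,m'd). \tag{7}$$

For $t,h\ge2$, (6) gives $D-d\ge D/2$. Together, (6) and (7) give $D=\Omega(\min\{t(h+d),md\})$. Approximation does not lower $D$, by Appendix A. Summing part 1 of Lemma 2.3 over $t$ proves the lower bound in part 1 of the theorem. It is matched by the better of direct evaluation and the cumulative sum over monomials.

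For $t\ge m$, (6) gives $D-d\ge(m-1)d$. Parts 2 and 3 of Lemma 2.3 then give the lower bounds in part 2 of the theorem.

### D.2 Evaluating One Form

**Lemma D.1.** *Allow $O(m)$ gates that depend only on the coefficients of a degree-$p$ form, and $O(m)$ gates that depend only on $x$. As $h\to\infty$, the value of the form at $x$ can then be*

1. *approximated with $m/2+o(m)$ further multiplicative gates and $m+o(m)$ further additive gates, if its coefficients are nonzero;*
2. *computed exactly with $7m/4+o(m)$ further gates.*

*Proof of part 1.* First consider a sum $\sum_{j=1}^L(\alpha_ju+\beta_j)y_j$, where $u$ and the $y_j$ are already available. From the coefficients, precompute
$$c_j=\beta_j/\alpha_j,\qquad e_j=1/(\delta\alpha_j),\qquad \Lambda_j=e_1\cdots e_j,\qquad a_j=\Lambda_{j-1}(c_j-c_{j-1}),$$
with $c_0=0$ and $\Lambda_0=1$. Set $w_0=u$ and $w_j=(w_{j-1}+a_j)(y_j+e_j)$. Then $W_j=w_j/\Lambda_j$ satisfies
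$$W_j=(W_{j-1}+c_j-c_{j-1})(1+\delta\alpha_jy_j).$$
By induction,
$$W_j=u+c_j+\delta\sum_{i\le j}(\alpha_iu+\beta_i)y_i+O(\delta^2).$$
So $(w_L/\Lambda_L-u-c_L)/\delta$ approximates the sum. It uses $L+O(1)$ multiplicative gates and $2L+O(1)$ additive gates.

Now group the variables into pairs $\{x_{2i-1},x_{2i}\}$. All but $O(h^{p-1})$ monomials use variables from $p$ distinct pairs. Match each such monomial with the one obtained by switching its variable in the first pair it uses. Matched monomials have the form $u_iy$ and $y$, where $u_i=x_{2i-1}/x_{2i}$.

The monomials and the $u_i$ depend only on $x$ and cost $O(m)$ gates. Use one chain for each $i$, and evaluate the exceptional terms directly. The chains have total length at most $m/2$, and the overhead is $O(h^{p-1}+h)=o(m)$.

*Proof of part 2.* Start with $p=2$. Let $\sigma=\lfloor h/5\rfloor$, and name all but at most four of the variables
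$$X_0,\dots,X_{2\sigma-1},\qquad Y_0,\dots,Y_{\sigma-1},\qquad W_0,\dots,W_{2\sigma-1}.$$
For $1\le i<2\sigma$ and $0\le j<\sigma$, use one instance of (5) with
$$(x_0,x_1,x_2,x_3)=\big(X_{i-1},\,X_i,\,Y_j,\,W_{(i+2j)\bmod2\sigma}\big).$$
The main monomials of these instances are all distinct. Each of the four kinds determines $(i,j)$, and the two kinds of $XW$ monomial differ in the parity of their index difference. They cover $8\sigma^2-4\sigma$ of the $8\sigma^2$ monomials that join two different groups.

Process the instances in decreasing order of $i$. For each one, read $a,b,c,e$ from the current form, and subtract the main and side terms of (5). The side monomials are $X_{i-1}X_i$, $X_{i-1}Y_j$ and $X_{i-1}^2$. None is a main monomial of this instance or an earlier one, so a cleared coefficient stays zero.

What remains is $O(h)$ terms together with three forms, one in each group of variables. Recurse on these forms, stopping below five variables. The depth is $O(\log h)$, so $O(h\log h)$ terms are left for direct evaluation. There are at most $m/4$ instances in all. Each takes $O(1)$ preprocessing gates, including the computation of $c-ab$.

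Compute all ratios $x_i/x_j$ and products $x_ix_j$. Also compute the sum of $x_1x_2x_3/x_0$ over all instances, which is subtracted at the end. These depend only on $x$ and cost $O(m)$ gates. Without its factor $x_0^2$, the left side of (5) costs six gates, and adding it to a running sum costs a seventh. Keep one running sum for each choice of $x_0$, and multiply it by $x_0^2$ once. The total is $7m/4+O(h\log h)$.

For $p>2$, sort the indices in each monomial and split off the first two variables. This writes the form as $\sum_\pi\pi F_\pi$, where $\pi$ ranges over the monomials of degree $p-2$. Each $F_\pi$ is a quadratic form in the variables up to the least index occurring in $\pi$, and these forms have $m$ coefficients in total. Apply the quadratic scheme to each. The work depending only on $x$ remains $O(m)$, and the overhead is $O(h^{p-1}\log h)=o(m)$. ∎

### D.3 Upper Bounds in Parts 2 and 3

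Use blocks of size $b=\lfloor\sqrt{\min(h,d)}\rfloor$. At each block boundary, maintain the $m\times(d+1)$ matrix of coefficients of the numerator and denominator of (4). Update it with Strassen's algorithm as in Appendix B, and preprocess each column as in Lemma D.1. From the first boundary onward, all these coefficients are nonzero polynomials in the inputs, so the divisions are legitimate.

For each query, evaluate the $d+1$ stored forms, add the contribution of the current block directly, and divide. Apart from the evaluations, the cost per token is
$$O\big(mdb^{\theta-3}+md/b+m+b(h+d)\big)=o(md).$$
The four terms account for the updates, the preprocessing, the key monomials and shared query computations, and the current block. The circuit is leak-free, and the two parts of Lemma D.1 give the claimed counts. ∎
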